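# Sampling Alignments for the Global Alignment Kernel: Optimal Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The global alignment kernel (GAK), whose scaled negative logarithm is soft-DTW, sums over all alignments of two time-series of length $T$. Computing it takes $O(T^2)$ time, and it has been proposed to avoid this cost by sampling alignments. We determine, up to logarithmic factors, what sampling can achieve. For local costs in $[0,1]$ and any temperature $1\le\nu\le T$, the number of local costs that must be read to estimate the kernel to relative error $\epsilon$ is
$$\tilde\Theta\Big(\min\Big\{\frac{T^2}{\sqrt\nu},\ \Big(\frac T\nu\Big)^3+\frac1{\epsilon^2}\Big(\frac T\nu\Big)^2\Big\}\Big).$$
The same bound without the $\epsilon$ term governs drawing an alignment from the Gibbs distribution, which gives a stochastic gradient of the GAK distance. Our algorithm, *Stratified Alignment Sampling (SAS)*, assumes no regularity of the series. It draws such an alignment in time $\tilde O(T^{3/2})$ at $\nu=\sqrt T$ and in near-linear time for $\nu\ge T^{2/3}$. The matching lower bound is unconditional. For explicitly given multivariate series, we also prove that the running time $T^2/\sqrt\nu$ is optimal at high precision under the Orthogonal Vectors hypothesis.

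## Introduction

GAK (Cuturi et al. 2007) and soft-DTW (Cuturi and Blondel 2017) are differentiable versions of dynamic time warping (DTW). They serve as kernels, training losses and penalties on adversarial perturbations. A learning algorithm evaluates them many times, and each evaluation runs a quadratic dynamic program.

Belkhouja, Yan, and Doppa (2022) met this bottleneck in robust training. Their SCAGDA algorithm draws a few random alignments per iteration, at cost $O(T)$, and tracks the kernel by a moving average. Their guarantee involves the variance of a sampled term and the smoothness of the logarithm at the kernel value. It does not bound these quantities in terms of $T$, so it leaves open whether sampling beats the dynamic program. This paper asks: *how much work is needed to estimate GAK, or to sample its gradient, on arbitrary time-series?*

The answer depends on the temperature. Write $\nu=T^\alpha$. At constant accuracy, the optimal number of cost evaluations has exponent $2-\alpha/2$ for $\alpha\le2/5$ and $3-3\alpha$ for $\alpha\ge2/5$. Below $\alpha=2/5$, no sampling scheme improves polynomially on a dynamic program restricted to a band. Above it, sampling gives a polynomial gain, and a linear budget becomes sufficient exactly at $\alpha=2/3$. Temperatures that grow with $T$ are used in practice: the two rules for choosing $\nu$ reported by Belkhouja et al. scale as $\sqrt T$ and as $T$.

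**Contributions.**

- The SAS algorithm, which estimates GAK and samples alignments with worst-case guarantees (Theorem 1).
- A lower bound for all adaptive randomized algorithms that matches it in $T$, $\nu$ and $\epsilon$ (Theorem 2).
- Conditional time lower bounds for series with few channels. They show that a fixed polynomial saving over quadratic time requires a polynomially large temperature (Theorem 3).

## Problem Setup and Formulation

Two series $x,x'$, indexed by $0,\dots,T-1$, define local costs $V(i,j)=\mathrm{dist}(x_i,x'_j)$. An *alignment* $\pi$ is a path of cells from $(0,0)$ to $(T-1,T-1)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is $d_\pi=\sum_{p\in\pi}V(p)$. With $\beta=1/\nu$, the kernel, the distance and the *Gibbs distribution* are
$$k_{\rm GAK}=Z(V)=\sum_\pi e^{-\beta d_\pi},\qquad D_{\rm GAK}=-\nu\log Z(V),\qquad G_V(\pi)=\frac{e^{-\beta d_\pi}}{Z(V)}.$$

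**Gradients by sampling.** Wherever the local costs are differentiable,
$$\nabla D_{\rm GAK}=\mathbb E_{\pi\sim G_V}\nabla d_\pi. \tag{1}$$
We therefore study two tasks: estimating $Z(V)$ and sampling from $G_V$.

**Model.** A *query* evaluates one entry of $V$. Queries, real arithmetic, elementary functions and uniform random numbers have unit cost. The notation $\tilde O$ hides powers of $\Lambda=\log T$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $T$ is sufficiently large.

**Coordinates.** A cell $(i,j)$ has *time* $s=i+j$ and *height* $u=i-j$. In these coordinates the steps are $(1,\pm1)$ and $(2,0)$. After linear interpolation, an alignment is an integer function $\pi(s)$ on $\{0,\dots,N\}$, where $N=2(T-1)$, that vanishes at both ends. Integer points with $s+u$ odd are midpoints of steps and carry no cost.

A *piece* is a path between two integer points. Its *duration* and *displacement* are its changes in time and height. Its cells are those strictly after its starting time.

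Let $n\asymp T/\nu$ be the power of two with $\nu/2<N/n\le\nu$, and put $s_t=\lfloor tN/n\rfloor$. *Slab* $t$ is the time interval $(s_{t-1},s_t]$. The *skeleton* of $\pi$ is $(\pi(s_t))_{t=0}^n$. Given the skeleton, the pieces in different slabs are independent under $G_V$.

| Variable | Definition |
|---|---|
| $\beta,\ \Lambda,\ N$ | $1/\nu,\ \log T,\ 2(T-1)$ |
| $n$ | Number of slabs |
| $\mathcal N(p,p')$ | Number of pieces from $p$ to $p'$ |
| $W=CT\sqrt{\Lambda/\nu}$ | Height bound, fixed by Lemma 4 |
| $r=C\Lambda\sqrt\nu$ | Bound on movement within a slab, fixed by Lemma 4 |

*Table 1: Notation.*

## SAS Algorithmic Framework

### Banded Dynamic Programming

A Gibbs alignment has height at most $W$ with probability $1-T^{-30}$ (Lemma 4). The usual dynamic program, restricted to this band, therefore estimates the kernel in time $\tilde O(T^2/\sqrt\nu)$. Random traceback gives a sample. We use this method when it is faster than SAS.

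### Stratified Alignment Sampling

**Key challenge.** The weights of two alignments can differ by a factor $e^{\Theta(T/\nu)}$, so uniformly drawn alignments can miss those that dominate the sum. Within one slab, however, weights differ by only a constant factor. SAS samples inside slabs and sums across them. It keeps particles at all heights, because a height that looks poor now may become dominant later.

**Bins and links.** At each time $s_t$ with $0<t<n$, divide the heights $[-W,W]$ into *bins* of $\lceil\sqrt\nu/\Lambda\rceil$ consecutive integers, the last possibly shorter. At times $0$ and $N$ the only bin is $\{0\}$. Two bins at consecutive skeleton times form a *link* if they contain heights at distance at most $r$. Discard bins that lie on no chain of links from time $0$ to time $N$. There are $\tilde O(n^2)$ links.

Each bin $B$ holds a collection $\mu_B$ of weighted particles, of total weight $|\mu_B|$.

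> **Algorithm 1: One pass of SAS**
>
> **Input:** a sample budget $R_e$ for every link $e$.
>
> 1. Put one particle of weight 1 in the first bin.
> 2. For $t=1,\dots,n$ and every link $e=(B,B')$ across slab $t$ with $|\mu_B|>0$, repeat the following independently $R_e$ times.
>    - Draw a particle $p$ from $\mu_B$ in proportion to weight, and a uniform point $p'\in B'$.
>    - Draw a uniform piece from $p$ to $p'$. Give each of its cells an independent Poisson$(\beta)$ number of marks.
>    - Query the marked cells and set $\hat K=\mathcal N(p,p')\prod_{\rm marks}(1-V({\rm mark}))$.
>    - Add to $\mu_{B'}$ a particle at $p'$ with parent $p$ and weight $|\mu_B||B'|\hat K/R_e$.
> 3. **Return** the total weight $\hat Z$ of the last bin.

Only the marked cells of a piece need to be generated, and there are $O(1)$ of them in expectation. Pilot passes use $R_e=\tilde O(n)$. For estimation, a final pass spends extra samples on the links that the pilots find important. For sampling, we apply rejection to whole passes. The proof of Theorem 1 specifies both steps.

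## Theoretical Analysis

**Summary of results.** Define
$$Q_0=\min\Big\{\frac{T^2}{\sqrt\nu},\frac{T^3}{\nu^3}\Big\},\qquad Q_\epsilon=\min\Big\{\frac{T^2}{\sqrt\nu},\frac{T^3}{\nu^3}+\frac{T^2}{\nu^2\epsilon^2}\Big\}.$$
Theorems 1 and 2 show that these are the query complexities of sampling and of estimation. Theorem 3 concerns algorithms that may inspect the series themselves. All proofs are in the Appendix.

### Main Results

**Assumption 1.** All local costs lie in $[0,1]$, and $1\le\nu\le T$.

For costs with another bound, $\nu$ is the temperature divided by that bound.

**Theorem 1.** *Suppose Assumption 1 holds and $T^{-10}\le\epsilon\le1/2$. After $\tilde O(\nu)$ preprocessing that does not depend on the data:*

*(a) $k_{\rm GAK}$ can be estimated to relative error $\epsilon$, with probability $9/10$, in expected time $\tilde O(Q_\epsilon)$.*

*(b) An alignment whose law is within $T^{-10}$ of $G_V$ in total variation can be drawn with $\tilde O(Q_0)$ expected queries and $\tilde O(Q_0+T)$ expected time.*

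**Remark 1.** By (1), part (b) gives a stochastic gradient of the whole term $\log k_{\rm GAK}$. The compositional structure that motivates SCAGDA then disappears. An optimization run that draws $k$ alignments can be coupled with a run that uses exactly unbiased gradients, and the two differ with probability at most $kT^{-10}$.

**Theorem 2.** *Suppose Assumption 1 holds and $0<\epsilon\le1/2$. Every adaptive randomized algorithm needs, on some input, an expected number of queries at least:*

*(a) $\lfloor Q_0/\log^CT\rfloor$, to estimate $k_{\rm GAK}$ within a factor $T$ with probability $2/3$, or to sample within total variation $1/3$ of $G_V$;*

*(b) $\lfloor Q_\epsilon/\log^CT\rfloor$, to estimate $k_{\rm GAK}$ to relative error $\epsilon$ with probability $2/3$.*

*This holds even if the costs are promised to be $\ell_\infty$ distances between points of two multivariate series.*

**Remark 2.** Evaluating one alignment takes $O(T)$ queries. Hence, for $\nu=T^\alpha$ with $\alpha<2/3$, polylogarithmically many alignments cannot suffice in the worst case, however they are chosen and averaged.

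The hard series in Theorem 2 have $2T$ channels and are accessed through queries. For explicit inputs we use the *Orthogonal Vectors (OV) hypothesis*. It states that, for every $\zeta>0$, no randomized algorithm decides in time $S^{2-\zeta}\mathrm{poly}(d)$ whether two lists of $S$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. It follows from the randomized Strong Exponential Time Hypothesis (Williams 2005).

**Theorem 3.** *Assume the OV hypothesis. Fix $\alpha\in(0,1)$ and $\zeta>0$, and let $\nu=T^\alpha$. Consider explicit series with $d'$ channels and $\ell_\infty$ local costs in $[0,1]$. No bounded-error randomized algorithm estimates $k_{\rm GAK}$:*

*(a) to relative error $\exp(-\log^3T)$ in time $T^{2-\alpha/2-\zeta}\mathrm{poly}(d')$;*

*(b) within a factor $T$ in time $T^{2-5\alpha/2-\zeta}\mathrm{poly}(d')$, when $\alpha<2/5$.*

**Remark 3.** Part (a) is tight: by Lemma 4(a), a band attains this precision in time $\tilde O(d'T^{2-\alpha/2})$. Part (b) shows that the exponent tends to 2 as $\alpha\to0$, even for crude estimates. It does not match Theorem 1 at fixed $\alpha$.

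## Related Work

**Faster alignment measures.** Bands go back to Sakoe and Chiba (1978), and Cuturi (2011) uses them for GAK. BlockDTW (Zancanaro, Badia, and Cisotto 2026) sums soft-DTW over diagonal blocks. These methods restrict the alignments and give no worst-case guarantee for the unrestricted kernel. The proposal to sample alignments during training is from Belkhouja, Yan, and Doppa (2022).

**Complexity of warping.** Exact DTW conditionally requires near-quadratic time (Abboud, Backurs, and Vassilevska Williams 2015; Bringmann and Künnemann 2015). Kuszmaul (2019) gives polynomial-factor approximations, and Wang (2026) proves conditional hardness of approximation. Chao et al. (2026) prove indexing lower bounds for soft-DTW subsequence matching at fixed temperature. None of these results gives the dependence on temperature.

**Monte Carlo methods.** Resampling within bins is the weighted ensemble method of Huber and Kim (1996). Its martingale analysis and variance-based allocation are developed by Aristoff (2018). Marking is the Poisson estimator (Beskos et al. 2006). Kwas (2004) studies the complexity of Feynman–Kac integration as a function of accuracy. Our lower bounds use the Doob transform, the two-replica overlap calculation for directed polymers (Comets 2017), and the change-of-measure argument for bandits (Auer et al. 2002).

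To our knowledge, the tight dependence on temperature, and the hard instances that establish it, are new.

## Conclusions

We determined the query complexity of estimating GAK and sampling its alignments at every temperature between 1 and $T$. Sampling starts to help at $\nu=T^{2/5}$ and reaches linear cost at $\nu=T^{2/3}$. The results are asymptotic: we have not optimized the logarithmic factors or run experiments. The optimal running time for explicitly given univariate series remains open.

## Appendix: Proofs of Theorems and Technical Lemmas

We state five lemmas, prove the theorems, and then prove the lemmas. Lemmas 2(b), 3, 4(b) and 5 assume $\nu\ge\Lambda^{20}$. The *chord* of a piece is the line segment joining its endpoints.

**Lemma 1.** *At a time at distance $\sigma$ from its nearer end, a uniform piece deviates from its chord by more than $y+1$ with probability at most $2(\sigma+1)\exp(-y^2/(8\sigma+8))$.*

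**Lemma 2.** *(a) Consider two pairs of points with the same duration $\tau$ and displacements $d,d'\in[-y,y]$, where $1\le y\le\tau/20$. Their counts $\mathcal N$ differ by a factor at most $C\exp(Cy|d-d'|/\tau)$.*

*(b) Let $\rho=\sqrt2-1$. For duration $\tau\in[\nu/4,4\nu]$ and displacement $O(r)$, we have $e^{-C\Lambda^2}\le\rho^\tau\mathcal N\le C$.*

**Lemma 3.** *Condition $G_V$ on the endpoints of the piece in one slab, with displacement $O(r)$. Then $\sum_p\Pr(p\in\text{piece})^2\le C\Lambda\sqrt\nu$.*

**Lemma 4.** *Let $\pi\sim G_V$ and $0<\epsilon<1$.*

*(a) With probability at least $1-\epsilon$, $\max_s|\pi(s)|\le C(T/\sqrt\nu+\sqrt{T\log(T/\epsilon)})$.*

*(b) With probability at least $1-T^{-30}$, $|\pi(s)-\pi(s_{t-1})|\le r$ for all $t$ and all $s$ in slab $t$.*

We call an alignment satisfying (b) *tame*.

The last lemma lets us steer alignments along a curve. Fix a sufficiently small absolute constant $a\le1/100$ and put
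$$\lambda=a/\sqrt\nu,\qquad v=a\lambda,\qquad b=3\Lambda/\lambda=O(r).$$
Let $\varrho\ge\rho$ solve $e^{-\beta/2}(2\varrho+\varrho^2)=1$. Give each step $e$ the probability $q(e)=e^{-\beta/2}\varrho^{\,\text{duration}(e)}$. For a positive function $H$ on the cells of the infinite lattice, define
$$\psi_H(p)=\sum_eq(e)\frac{H(p+e)}{H(p)},\qquad \omega_H(\pi)=\prod_{\text{steps }p\to p+e}\frac{q(e)}{\psi_H(p)}.$$
The *Doob chain* of $H$ steps from $p$ to $p+e$ with probability $q(e)H(p+e)/(\psi_H(p)H(p))$. By telescoping, it follows a given finite path $\pi$ with probability
$$\omega_H(\pi)\,H(\text{last cell})/H(\text{first cell}). \tag{2}$$
For a curve $\gamma:\mathbb R\to\mathbb R$, let $H_\gamma(s,u)=1/\cosh(\lambda(u-\gamma(s)))$.

**Lemma 5.** *If $\gamma$ is $v$-Lipschitz, then $|\psi_{H_\gamma}-1|\le\lambda^2$. If also $\gamma(0)=\gamma(N)=0$, then the set $\mathcal T_\gamma$ of alignments with $|\pi(s)-\gamma(s)|\le b$ for all $s\le s_{n-1}$ satisfies $\omega_{H_\gamma}(\mathcal T_\gamma)\ge e^{-C\Lambda^2}$.*

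### Proof of Theorem 1

The band attains the first term of each minimum, so we may assume $\nu\ge T^{2/5}$. We omit the factor $e^{-\beta V(0,0)}$, which costs one query.

For $p,p'$ in linked bins, let $K(p,p')$ be the total weight of the pieces between them. Set $K=0$ for other pairs. Let $Z'$ be the sum over skeletons of the products of $K$. By Lemma 4, $Z'=(1-O(T^{-30}))Z(V)$.

A Poisson$(\beta)$ number of factors $1-V(p)$ has expected product $e^{-\beta V(p)}$, so $\mathbb E\hat K=K$. Also $0\le\hat K\le\mathcal N$ and $e^{-2}\mathcal N\le K\le\mathcal N$. By Lemma 2(a) and the choice of bin width, there is an absolute constant $\kappa$ such that on every link
$$\max_{B\times B'}\mathcal N\le\kappa\min_{B\times B'}K. \tag{3}$$
Let $f(p)$ and $h(p)$ be the total $K$-weights from the start to $p$ and from $p$ to the end. Write $f(B)$ and $h(B)$ for their sums over a bin. By (3), each of $f,h$ varies by a factor at most $\kappa$ within a bin.

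**Moments.** Suppose $R_e\ge R_0:=\lceil100\kappa^4n\Lambda\rceil$ for every link. Fix a bin $B^*$, and let $h^*(p)$ be the total $K$-weight from $p$ into $B^*$. At the time of $B^*$, this is the indicator of $B^*$. The function $h^*$ also varies by a factor at most $\kappa$ within bins.

Let $M_t$ be the sum of weight times $h^*$ over the particles at time $s_t$. Condition on the particles up to time $s_{t-1}$. The link $e=(B,B')$ contributes $R_e$ independent terms to $M_t$, with total mean
$$m_e=\sum_{p\in B}\mu_B(p)\sum_{p'\in B'}K(p,p')h^*(p').$$
Each term lies in $[0,\kappa^2m_e/R_e]$ by (3), and $\sum_em_e=M_{t-1}$. Thus $M_t$ is a martingale from $f(B^*)$ to $|\mu_{B^*}|$. For $k\ge0$, the inequality $z^k\le e^{k(z-1)}$ and Hoeffding's lemma give
$$\mathbb E[M_t^k\mid\text{past}]\le M_{t-1}^k\exp\big(k^2\kappa^4/(8R_0)\big).$$
Iterating,
$$\mathbb E\big(|\mu_{B^*}|/f(B^*)\big)^k\le\exp\big(k^2/(800\Lambda)\big). \tag{4}$$

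**Pilots.** By (4) with $k=2$, the medians of $O(\Lambda)$ independent passes with $R_e=R_0$ estimate every $f(B)$ within a factor 2, except with probability $T^{-20}$. Passes in reversed time do the same for every $h(B)$. The pilots use $\tilde O(n^3)$ samples. We condition on their success.

**Estimation.** The mass of a link $e=(B,B')$ is
$$z_e=\sum_{p\in B,\,p'\in B'}f(p)K(p,p')h(p').$$
In each slab these masses sum to $Z'$. By (3), $z_e$ is within a constant factor of $f(B)h(B')$ times any value of $\mathcal N$ on the link. The pilots therefore give constant-factor estimates $\hat z_e$. Run a fresh pass with
$$R_e=R_0+\Big\lceil\frac{C_1n}{\epsilon^2}\cdot\frac{\hat z_e}{\sum_{e'\text{ in the same slab}}\hat z_{e'}}\Big\rceil.$$
It uses $\tilde O(n^3)+O(n^2/\epsilon^2)$ samples.

Take $B^*$ to be the last bin. Then $m_e\le\kappa z_e|\mu_B|/f(B)$, so (4) gives $\mathbb Em_e^2\le2\kappa^2z_e^2$. Martingale increments are orthogonal, and hence
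$$\operatorname{Var}\hat Z\le\sum_e\frac{2\kappa^6z_e^2}{R_e}\le\frac{C\epsilon^2Z'}{C_1n}\sum_ez_e=\frac C{C_1}\epsilon^2Z'^2.$$
For a large constant $C_1$, Chebyshev's inequality gives the accuracy in (a).

**Sampling.** The pilots give $\tilde Z\in[Z'/2,2Z']$. Run a pass with $R_e=R_0$ and accept it with probability $\min\{1,\hat Z/(4\tilde Z)\}$. On acceptance, choose a final particle in proportion to weight and take the skeleton formed by its ancestors.

By induction over slabs, the expected weight of the particles with a given skeleton is its product of $K$. So that skeleton is accepted with probability $(\prod K-\text{err})/(4\tilde Z)$, where the errors are nonnegative. Their sum is
$$\mathbb E(\hat Z-4\tilde Z)_+\le\mathbb E[\hat Z;\hat Z>2Z']\le T^{-20}Z',$$
by (4) with $k=40\Lambda$. Each attempt succeeds with probability at least $1/9$. We stop after $C\Lambda$ attempts, returning an arbitrary alignment if all fail.

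To fill in a slab, draw uniform pieces with marks, accepting with probability $\prod_{\rm marks}(1-V)$. This gives the exact conditional Gibbs law with $O(1)$ expected queries and $\tilde O(\nu)$ expected time per slab. The total variation error is $O(T^{-20})$.

**Time per sample.** Precompute factorials up to $\nu+1$ and the path counts for the $O(1)$ relevant durations. These counts are coefficients of polynomials satisfying $P_s=(1+z)P_{s-1}+zP_{s-2}$. Matrix powering with fast polynomial multiplication finds them in time $\tilde O(\nu)$.

After removing forced half-steps, a piece joins cells whose indices differ by some $(i,j)$. Its number $k$ of diagonal steps has probability proportional to $(i+j-k)!/(k!(i-k)!(j-k)!)$. Given $k$, its steps are in uniform order. Draw $k$, then the number and indices of the marks, and then the step counts between marks, which are successive hypergeometric variables. The nonuniform laws here are log-concave, with modes computable in $O(\Lambda)$ time. Given the mode and the probability function, such a law can be sampled in constant expected time (Devroye 1987). Each sample therefore takes $\tilde O(1)$ expected time. ∎

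### Proof of Theorem 2

All our instances have costs in $[1/3,2/3]$. Put distance $1/2$ between distinct points of the same series. The result is a metric on $2T$ points, and mapping each point to its vector of distances embeds it isometrically in $\ell_\infty^{2T}$.

Scaling the costs down lets a lower temperature simulate a higher one, so we may assume $\nu\ge\Lambda^{20}$. Part (a) is trivial for $\nu>T/\Lambda^{20}$, so Steps 1–3 assume $\nu\le T/\Lambda^{20}$.

**Step 1: A background with many competitive routes.** Put $g=10b$ and $m=\lfloor vN/(8g)\rfloor\asymp n/\Lambda$. We use two *ramps*, $\gamma^+(s)=vs$ and $\gamma^-(s)=v(N-s)$, and $2m$ horizontal *tracks* at heights $kg$. Define
$$H=T^{10}(H_{\gamma^+}+H_{\gamma^-})+\sum_{k=1}^{2m}H_{kg},\qquad V_0=\tfrac12+\nu\log\psi_H.$$
At each cell, $\psi_H$ is the average of the values of $\psi$ for the summands, weighted by their shares of $H$. Lemma 5 gives $|V_0-1/2|\le1/20$. The law $G_{V_0}$ is proportional to $\omega_H$. Since $H(0,0)=H(N,0)$, (2) shows that all alignments together have $\omega_H$-weight at most 1.

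Let $L=\lfloor\min\{n/4,\nu^{3/2}\}\rfloor$. Choose $\lfloor n/(4L)\rfloor$ disjoint *windows* of $L$ consecutive slabs inside $[N/3,2N/3]$. Let $j$ index the pairs consisting of a window and a number $k\le m$. There are $J\asymp n^2/(\Lambda L)$ pairs.

The route $\gamma_j$ climbs $\gamma^+$ to track $2k-1$, follows that track, and descends along $\gamma^-$. It makes one detour: it moves at speed $v$ to track $2k$ just before its window, and returns at speed $v$ just after it.

Call a time *exceptional* if it is within $g/v+2$ of a corner of $\gamma_j$ or lies in the last slab. There are $O(\nu\Lambda)$ such times. Consider a cell within $b$ of $\gamma_j$ at any other time.

- If the route is on a ramp, that ramp contributes at least $T^7$ to $H$. The other summands total at most $T$.
- If the route is on a track, that track contributes at least $T^{-3}$. Every other line is at distance at least $9b$, so the other summands total $O(T^{-17})$.

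In both cases $\psi_H/\psi_{H_{\gamma_j}}=1+O(T^{-2})$. At exceptional times this ratio is $e^{O(\beta)}$. Hence $\omega_H\ge e^{-C\Lambda}\omega_{H_{\gamma_j}}$ on $\mathcal T_{\gamma_j}$. Let $E_j$ be the event that the skeleton stays within $b$ of $\gamma_j$. Lemma 5 gives
$$G_{V_0}(E_j)\ge e^{-C\Lambda^2}\quad\text{for every }j. \tag{5}$$
Write $P_j=G_{V_0}(\cdot\mid E_j)$. Given a skeleton in $E_j$, each piece has displacement $O(r)$ and density at most $e^2$ relative to the uniform law. By Lemma 1, it stays within $2b$ of $\gamma_j$ except with probability $T^{-30}$.

**Step 2: Hiding a bias.** Let $S_j$ be the cells in the window of $j$ within $2b$ of its even track. These regions are disjoint. Put independent signs $\xi(p)$ on their union, let $\xi=0$ elsewhere, and set
$$V=V_0-\nu\log(1+\beta\xi/20).$$
Under the *null* law all signs have mean 0. Under *alternative $j$*, the signs in $S_j$ instead have mean $\delta=\Lambda^3/L=o(1)$. Write $Z_0=Z(V_0)$. Under the null, $\mathbb EZ(V)=Z_0$, so $Z(V)\le100Z_0$ with probability at least $0.99$. We claim that under alternative $j$,
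$$Z(V)\ge Z_0\,e^{\Lambda^3/300}\quad\text{with probability }1-o(1). \tag{6}$$

Given a skeleton, let $X_t$ be the conditional $G_{V_0}$-expectation of $\prod(1+\beta\xi(p)/20)$ over the cells of the piece in slab $t$. Then $X_t\in[1/2,2]$. Let $Y_t=\mathbb E_{P_j}\log X_t$. The $Y_t$ depend on disjoint sets of signs and are therefore independent. By (5) and Jensen's inequality,
$$\log(Z(V)/Z_0)\ge-C\Lambda^2+\sum_tY_t.$$

Outside the window, $O(\Lambda)$ slabs meet the detour, and each has $Y_t\ge-1$. In the other slabs outside the window, the piece meets a sign with probability at most $T^{-30}$. Together these slabs contribute at least $-C\Lambda$.

Now fix a slab in the window and a skeleton in $E_j$. With probability at least $1/2$, the piece has at least $\nu/5$ cells in $S_j$. Thus
$$1+\delta/200\le\mathbb E_\xi X_t\le1+\delta.$$
If two pieces share $I$ cells, their products have covariance at most $C((1+\beta^2)^I-1)\le C\beta^2I$. Lemma 3 gives
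$$\operatorname{Var}_\xi X_t\le\eta:=C\Lambda\nu^{-3/2}=o(\delta).$$
On $[1/2,2]$ we have $\log z\ge(z-1)-(z-1)^2$ and $|\log z|\le2|z-1|$. Hence $\mathbb EY_t\ge\delta/250$ and $\operatorname{Var}Y_t\le4(\delta^2+\eta)\le\delta$. The sum over the window has mean at least $\Lambda^3/250$ and variance at most $\Lambda^3$. Chebyshev's inequality proves (6).

**Step 3: Proof of (a).** Suppose an algorithm makes $\ell_j$ expected queries to $S_j$ under the null. By the chain rule, the relative entropy of its null transcript with respect to its transcript under alternative $j$ is at most $\delta^2\ell_j$. Suppose $\sum_j\ell_j\le J/(50\delta^2)$. By Pinsker's inequality, the total variation distance between the two output laws, averaged over $j$, is then at most $1/10$.

By (6), an estimate within a factor $T$ distinguishes the null from every alternative with advantage at least $1/3-0.01-o(1)$. This is a contradiction.

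For sampling, say that an alignment *dwells* in $S_j$ if at least $L\nu/30$ of its cells lie there. Under alternative $j$, the alignments that do not dwell in $S_j$ have expected total weight at most $Z_0e^{\Lambda^3/600}$. By (6) and Markov's inequality, the sampler's output dwells in $S_j$ with probability at least $2/3-o(1)$. But any alignment dwells in only $O(n/L)=o(J)$ regions. Under the null, this probability therefore averages to $o(1)$ over $j$, again a contradiction.

Both tasks thus need $J/(50\delta^2)\ge cn^2L/\Lambda^7\ge cQ_0/\Lambda^7$ queries.

**Step 4: Spreading the influence.** We turn to (b). Part (a) already covers $n\ge\nu^{3/2}/\Lambda^2$, and it covers $\epsilon$ above any fixed constant. So assume $n<\nu^{3/2}/\Lambda^2$, which gives $n\eta\le1$. By (a) and monotonicity in $\epsilon$, it suffices to prove the bound $cn^2/\epsilon^2$ when $\Lambda^{12}\nu^{-3/4}\le\epsilon\le\epsilon_0$, for a small constant $\epsilon_0$.

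We construct costs $V_1\in[0.4,0.55]$ and amplitudes $A(p)\in[0,1]$, zero at the first cell, such that
$$\sum_pA(p)P(p)\ge cT,\qquad\sum_pA(p)^2P(p)^2\le C\Lambda^{21}\sqrt\nu. \tag{7}$$
Here $P$ is $G_{V_1}$ conditioned on all slab displacements being at most $r$, and $P(p)$ is its probability of visiting $p$.

If $\nu>T/\Lambda^{20}$, take $V_1=1/2$ and $A=1$ off the first cell. Then (7) follows from Lemma 3 and Jensen's inequality.

Otherwise use the $m$ routes of Step 1 with one fixed window, noting that now $L\asymp n$. Put $\bar P(p)=P_j(p)/m$ on each of their regions $S_j$, and $\bar P=0$ elsewhere. Then $\sum\bar P\ge cT$, and Lemma 3 gives $\sum\bar P^2\le C\Lambda^2\sqrt\nu$. Let $\theta$, with entries in $[0,1/20]$, minimize
$$\Phi(\theta)=\log Z(V_0-\theta)-\tfrac\beta2\langle\bar P,\theta\rangle.$$
Applying (5) and Jensen's inequality to each route and averaging gives
$$\Phi(\theta)\ge\Phi(0)-C\Lambda^2+\tfrac\beta2\langle\bar P,\theta\rangle.$$
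So the cells with $\theta(p)=1/20$ have $\bar P$-mass $O(\nu\Lambda^2)=o(T)$. Put $V_1=V_0-\theta$. At every other cell, minimality gives $\partial\Phi/\partial\theta(p)\ge0$, that is, $G_{V_1}(p)\ge\bar P(p)/2$. Set $A(p)=\bar P(p)/(2G_{V_1}(p))$ at those cells, and $A=0$ elsewhere. With Lemma 4(b), this proves (7).

**Step 5: Proof of (b).** Let $V=V_1-\nu\log(1+\beta A\xi/20)$, where the signs are independent and have common mean either $0$ or $\delta_1=C_2\epsilon/n$. By Lemma 4(b),
$$X:=\mathbb E_P\prod_{p\in\pi}(1+\beta A(p)\xi(p)/20)=(1+O(T^{-30}))\,Z(V)/Z(V_1).$$
For mean 0, $\mathbb EX=1$. For mean $\delta_1$, (7) gives $\mathbb EX\ge1+10\epsilon$ if $C_2$ is large. Choose $\epsilon_0$ so that $n\delta_1\le1/2$.

For independent $\pi,\pi'\sim P$, put $I=\beta^2\sum_{p\in\pi\cap\pi'}A(p)^2$. Under both laws, $\operatorname{Var}X\le C\,\mathbb E(e^I-1)$. Given the two skeletons, $I$ is a sum of $n$ independent terms in $[0,1]$. Each has mean at most $\eta$, by Lemma 3 and Cauchy–Schwarz. Since $n\eta\le1$,
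$$\mathbb E[e^I\mid\text{skeletons}]\le\exp(2\,\mathbb E[I\mid\text{skeletons}])\le1+C\,\mathbb E[I\mid\text{skeletons}].$$
By (7), $\operatorname{Var}X\le C\Lambda^{21}\nu^{-3/2}=o(\epsilon^2)$. An estimate with relative error $\epsilon$ therefore distinguishes the two laws with constant advantage. Each query contributes relative entropy at most $\delta_1^2$, so $cn^2/\epsilon^2$ queries are needed. ∎

### Proof of Theorem 3

The background of Theorem 2 need not be realizable with few channels. We replace it by one whose routes are competitive by symmetry.

**The background.** Choose integers $M\sim1/(av)$ and $K\sim\Lambda$, and put $U=K(M^2-1)=O(\nu\Lambda)$. Increasing $T$ by a factor $1+o(1)$, we may assume that $U$ divides $T-1$. Call $(i,j)$ a *well cell* if
$$\lfloor(M-1)i/U\rfloor-\lfloor(M+1)j/U\rfloor\in\{-1,0,1\}\pmod{N/U}.$$
Let $V_2=1/2$ on well cells and $V_2=3/5$ elsewhere, and write $G=G_{V_2}$.

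Put $z=(M-1)i-(M+1)j=Mu-s$. A cell is a well cell if $z$ is within $U$ of $N\mathbb Z$, and only if $z$ is within $2U$ of $N\mathbb Z$. The costs are invariant under the lattice $\Gamma$ generated by $(2KM,2K)$ and $(N,0)$, in time and height coordinates. This lattice has index $KN$ among cells.

Call a cell *likely* if $G$ visits it with probability at least $e^{-C_3\Lambda^2}$. We show that, for a large constant $C_3$,
$$\text{at least }cT^2/\sqrt\nu\text{ cells are likely.} \tag{8}$$

**Most cells of an alignment are well cells.** Up to a common factor, an alignment has weight $\prod q(e)$ times $e^{-\beta/10}$ for each non-well cell. Those with more than $N/10$ non-well cells have total weight at most $e^{-\beta N/100}$.

Let $\gamma$ follow the line $z=0$, descend at speed $v$ to the line $z=-N$, and follow it to the end. The descent takes time at most $2aN$. Since $Mb\le U$, an alignment in $\mathcal T_\gamma$ has non-well cells only during the descent and in the last slab. By Lemma 5, these alignments have total weight at least
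$$\exp(-2a^2\beta N-a\beta N/5-C\Lambda^2)\ge e^{-\beta N/200}.$$
Thus, with probability $1-o(1)$, an alignment is tame and has at least $N/3$ well cells.

There are at most $T^4$ pairs of cells. By a union bound, we can fix such an alignment $\pi^*$ for which every pair $p,p'\in\pi^*$ satisfies
$$G(\pi\text{ is tame and visits }p,p')\ge T^{-5}. \tag{9}$$

**Local changes and cyclic shifts.** Suppose $p,p'\in\pi^*$ lie in slabs at least four apart, neither of them first or last. Let $\tilde p$ and $\ell$ be cells within $O(r)$ of $p$ and $p'$ respectively, in both coordinates. Condition on the four endpoints of the two three-slab intervals centered on the slabs of $p$ and $p'$. By (9), with probability at least $T^{-5}$ their heights are within $3r$ of the heights of $p$ and $p'$ respectively. The two pieces are conditionally independent, with densities at least $e^{-4}$ relative to uniform. Lemma 2(b) gives
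$$G(\tilde p,\ell\in\pi)\ge e^{-C\Lambda^2}.$$
If $\ell\in\Gamma$, exchange the steps before $\ell$ with the steps after it. This is a weight-preserving injection on the alignments through $\ell$. Hence $\tilde p-\ell$, with time taken modulo $N$, is likely.

**Counting.** The map $z\bmod N$ is a homomorphism from the cosets of $\Gamma$ onto a subgroup of $\mathbb Z_N$ of index at most 2. So at least $KN/4$ cosets have a representative with $z\in[-2N/3,-N/3]$.

Fix such a representative. Along $\pi^*$, the value $z$ moves from $0$ to $-N$ in steps of size at most $M+1$. Some $p\in\pi^*$ therefore matches the representative's value within $M+1$. By tameness, $p$ is in neither the first nor the last slab. Shifting the representative by multiples of $(2KM,2K)$ gives a cell $\tilde p$ within $O(KM)=O(r)$ of $p$.

Every well cell $p'$ has a point $\ell\in\Gamma$ within $KM$ in time and $O(r)$ in height. All but $O(\nu)$ of the well cells of $\pi^*$ may be paired with $p$. They give at least $cN/(KM)$ distinct points $\ell$, with times in $(0,N)$. Different pairs of a coset and a point $\ell$ give different likely cells. There are thus at least $cN^2/M$ likely cells, which proves (8).

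**The reduction.** Take an OV instance with lists of size $S$ and dimension $d$. Let $E=1$ for (a) and $E=2\lceil\nu\Lambda^3\rceil+1$ for (b). Choose $T$ as above with $SE\le T=O(SE)$. Assign each vector of the first list to $E$ consecutive rows, and fill any remaining rows with one of these vectors. Do the same for the second list and the columns. Rotate the two assignments by independent uniform cyclic shifts. Set
$$V(i,j)=V_2(i,j)-\tfrac1{10}\,\mathbf 1[\text{the vectors of }i\text{ and }j\text{ are orthogonal}].$$

These costs need only $O(d\Lambda^3)$ channels. Call a product of a set of rows and a set of columns a *rectangle*. The non-orthogonal cells form a union of $d$ rectangles. A non-well cell is one where three pairs of $O(\Lambda)$-bit row and column labels each differ in some bit, so these cells form a union of $O(\Lambda^3)$ rectangles. Hence $V$ is the maximum of $O(d\Lambda^3)$ functions $w\mathbf 1_{I\times I'}$ with $w\in\{2/5,1/2,3/5\}$.

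For each such function, create a channel with $x_i=(w/2)\mathbf 1_I(i)$ and $x'_j=-(w/2)\mathbf 1_{I'}(j)$. The difference is $w$ on the rectangle and at most $3/10<\min V$ elsewhere. Thus $V(i,j)=\|x_i-x'_j\|_\infty$. The same construction realizes $V_2$.

If no pair is orthogonal, then $V=V_2$. Otherwise an orthogonal pair occupies an $E\times E$ square, taken cyclically, whose center is uniform. By (8), the center is likely with probability at least $c/\sqrt\nu$. In that event:

- For (a), $Z(V)/Z(V_2)\ge1+e^{-C_3\Lambda^2}\beta/10$.
- For (b), every alignment through the center has at least $\nu\Lambda^3$ cells in the square, so $Z(V)/Z(V_2)\ge\exp(\Lambda^3/10-C_3\Lambda^2)$.

The assumed estimator, amplified by medians, detects the respective change. So $\tilde O(\sqrt\nu)$ calls decide OV, and each input takes $\tilde O(Td)$ time to build. Up to factors $\mathrm{poly}(d,\Lambda)$, the total time in (a) is $T^{2-\zeta}+T^{1+\alpha/2}$, with $T=\Theta(S)$. In (b) it is $T^{2-2\alpha-\zeta}+T^{1+\alpha/2}$, with $S=T^{1-\alpha-o(1)}$ and $\alpha<2/5$. Both contradict the OV hypothesis. ∎

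### Proof of Lemma 1

First suppose both endpoints are cells, and let $\chi\in[-1,1]$ be the slope of the chord. Given the multiset of steps, their order is uniform. The increments $\Delta u-\chi\Delta s$ lie in $[-2,2]$ and sum to zero. By Hoeffding's (1963) inequality for sampling without replacement, the sum of the first $k$ exceeds $y$ in absolute value with probability at most $2e^{-y^2/(8k)}$.

Counting from the nearer end, the deviation is such a sum with $k\le\sigma+1$, or an average of two such sums. A union bound finishes this case. If an endpoint is a midpoint, its half-step is forced, and removing these half-steps moves the chord by at most 1. ∎

### Proof of Lemma 2

The number of paths between cells whose indices differ by $(i,j)$ is the Delannoy number
$$D(i,j)=\sum_k2^k\binom ik\binom jk.$$
For $i\ge j\ge1$, comparing terms gives
$$D(i,j)-D(i+1,j-1)=\frac{i+1-j}{j}\sum_k2^k\binom i{k-1}\binom jk=\frac{i+1-j}{j}\big(D(i+1,j)-D(i,j)\big).$$
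In particular $D(i+1,j-1)\le D(i,j)$. The recurrence $D(i+1,j)=D(i,j)+D(i,j-1)+D(i+1,j-1)$ now yields
$$1\le\frac{D(i+1,j)}{D(i,j)}\le3,\qquad1-\frac{2(i+1-j)}j\le\frac{D(i+1,j-1)}{D(i,j)}\le1. \tag{10}$$

For (a), each count equals some $D(i,j)$ with $\tau-2\le i+j\le\tau$ and $i-j$ equal to the absolute displacement. The first bound in (10) raises $i+j$ to $\tau$ at the cost of a factor at most 9. At most $|d-d'|/2+1$ applications of the second bound then connect the two counts, each costing a factor $e^{O(y/\tau)}$.

For (b), $\rho^{i+j}D(i,j)$ is the probability that a walk with step probabilities $\rho,\rho,\rho^2$ visits $(i,j)$. This gives the upper bound. The walk visits a cell at time $\tau-1$ or $\tau$, so one such cell has probability at least $c/\tau$. By (10), we may take its displacement to be at most 1. Part (a) then gives the lower bound. ∎

### Proof of Lemma 3

The law of the piece has density at most $e^2$ relative to uniform, so it suffices to treat a uniform piece. Fix a time at distance $\sigma\ge C_4\Lambda^2$ from the nearer end, with $C_4$ large. By Lemma 1, heights farther than $C\sqrt{\sigma\Lambda}$ from the chord have probability at most $T^{-30}$.

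At any other height, the probability is proportional to the product of two counts $\mathcal N$. Each has a duration $\tau'\ge\sigma$ and a displacement $O(\tau'\Lambda/\sqrt\sigma)$. By Lemma 2(a), moving the height by up to $\sqrt\sigma/\Lambda$ changes this product by a bounded factor. So every height has probability at most $C\Lambda/\sqrt{\sigma+1}$. This bound is trivial for smaller $\sigma$.

At each time, the sum of squared probabilities is at most the largest probability. Summing over the slab gives $C\Lambda\sqrt\nu$. ∎

### Proof of Lemma 4

Condition on the positions at two times that are $\tau$ apart. The piece between them has density at most $e^{\tau/\nu}$ relative to uniform. By Lemma 1, except with probability $\epsilon$, it stays within
$$C\big(\tau/\sqrt\nu+\sqrt{\tau\log(T/\epsilon)}\big) \tag{11}$$
of its chord. The interval $[0,N]$ gives (a).

For (b), apply (11) with $\epsilon=T^{-32}$ to all $2n-1$ dyadic blocks of slabs. The chord slope of either half of a block then differs from that of the block by at most
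$$C\big(1/\sqrt\nu+\sqrt{\Lambda/\tau}\big).$$
The top chord has slope zero. There are $O(\Lambda)$ levels, and the second terms are bounded by a geometric series with sum $O(\sqrt{\Lambda/\nu})$. Every slab therefore has chord slope $O(\Lambda/\sqrt\nu)$. Adding (11) for the slab itself proves (b). ∎

### Proof of Lemma 5

Let $\phi(y)=1/\cosh(\lambda y)$ and $y=u-\gamma(s)$. We have $|\phi'/\phi|\le\lambda$, $\phi''/\phi=\lambda^2(1-2\phi^2)$ and $\phi'''/\phi=O(\lambda^3)$. The curve moves by at most $2v$ in one step. Writing $q_1=q(1,\pm1)\in[0.4,0.42]$, Taylor's theorem gives
$$\psi_{H_\gamma}=1+q_1\lambda^2\big(1-2\phi(y)^2\big)+O(\lambda v+\lambda^3).$$
Since $v=a\lambda$ with $a$ small, $|\psi_{H_\gamma}-1|\le\lambda^2$ everywhere, and $\psi_{H_\gamma}\ge1$ wherever $H_\gamma\le1/2$.

Under the Doob chain of $H_\gamma$, the expected next value of $1/H_\gamma$ is
$$1/(\psi_{H_\gamma}H_\gamma)\le1/H_\gamma+1.$$
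Run the chain from $(0,0)$ to its first cell of time at least $s_{n-1}$. By optional stopping, $1/H_\gamma$ reaches $T^2$ with probability at most $(N+1)/T^2\le1/2$. Otherwise the path stays within $b$ of $\gamma$. Since $H_\gamma\le1=H_\gamma(0,0)$, (2) shows that these initial paths have total $\omega_{H_\gamma}$-weight at least $1/2$.

Each ends at height $O(r)$, with remaining duration $\tau\in[\nu/4,2\nu]$. Every completion to $(N,0)$ has weight at least $c\rho^\tau$. By Lemma 2(b), the completions of each initial path have total weight at least $e^{-C\Lambda^2}$. ∎
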